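\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Optimal Convergence Rates for Chance Constrained Distributionally Robust Models using Sample Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the best rate at which a distributionally robust chance constraint model can be approximated on $N$ points of its support in $\R^d$. Lei and Mehrotra bounded the error by the square root of the covering radius of the points, which is of order $N^{-1/(2d)}$ at best. Under a Slater condition on the ambiguity set and a calmness condition that holds generically, we show that the error is linear in this radius, with no density assumption. For smooth data, a convex support and $m\le d$ inequalities in the chance constraint, we construct $N$ points with error $O(N^{-2/(d+m)})$. Both rates are optimal, and independent sampling loses exactly a logarithmic factor. We also give deterministic bounds on the optimal value. Moment, mean and variance, and Wasserstein ambiguity sets serve as examples.
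\end{abstract}

\end{frontmatter}

\section{Introduction}
A distributionally robust optimization (DRO) model with a continuous support is often solved by keeping only those distributions of the ambiguity set $\cP$ that are supported on a finite sample. A chance constraint makes this approximation delicate, since an arbitrarily small move can carry an atom of the worst-case distribution out of the safe set. This paper determines how many sample points are needed, and where to place them, for the model of Lei and Mehrotra \cite{LM24}:
\begin{equation}\label{model}
\begin{aligned}
v^*:=\inf_{x\in\cX}\; q(x),\qquad q(x):=\sup_{\PP\in\cP}\;&\E_\PP[F(x,\xi)]\\
\text{s.t.}\;&\PP\left(G(x,\xi)\le 0\right)\ge 1-\theta .
\end{aligned}
\end{equation}
Here $\theta\in[0,1]$, $F$ is real valued, $G=(G_1,\dots,G_m)$ with $m\ge1$, and vector inequalities are read componentwise. We set $\sup\emptyset=-\infty$. The norm is Euclidean and $\cB$ is the closed unit ball. The following assumption is in force throughout.

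\begin{assumption}\label{basic}
(1.1) The support $\Xi\subseteq\R^d$ is compact with diameter $\Delta>0$. (1.2) $\cX$ is an arbitrary nonempty set and $v^*$ is finite. (1.3) There are $s\in[1,2]$ and $\kappa^F,\kappa^G>0$ such that $-F(x,\cdot)\in\cC_s(\kappa^F)$ and $G_i(x,\cdot)\in\cC_s(\kappa^G)$ for all $x$ and $i$. Here $f\in\cC_s(L)$ means that for each $\xi\in\Xi$ there is $a\in\cB$ with
\begin{equation}\label{class}
f(\eta)\le f(\xi)+L\big(\ip{a}{\eta-\xi}+\|\eta-\xi\|^s\big)\qquad\forall\eta\in\Xi .
\end{equation}
\end{assumption}

For $s=1$, part (1.3) is the Lipschitz assumption of \cite{LM24}. For $s=2$ it covers functions with Lipschitz gradients, and also nonsmooth Lipschitz objectives that are convex in $\xi$.

\subsection{Literature Review}
Let $\beta_N$ be the covering radius of a sample of $N$ points. For DRO without a chance constraint, Liu, Pichler and Xu \cite{LPX19} proved an $O(\beta_N)$ error bound for moment-based sets under a Slater condition. Liu, Yuan and Zhang \cite{LYZ21} treated moment equalities and Wasserstein balls. Guo, Xu and Zhang \cite{GXZ17} and Jiang and Peng \cite{JP24} studied approximations of a different model, in which the chance constraint must hold for every distribution in $\cP$.

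The closest work is \cite{LM24}, which gives the only rate for \eqref{model} that we know of. Write $\cP_N$ and $\hat v_N$ for the sampled ambiguity set and optimal value. Theorem~1 of \cite{LM24} states that
\begin{equation}\label{old}
|\hat v_N-v^*|\le\kappa^FC^H\beta_N+\kappa^\theta\sqrt{2\kappa^GC^{\cP}C^H\beta_N}.
\end{equation}
It assumes a density bound $C^\cP$, a Lipschitz constant $\kappa^\theta$ with respect to the safety level, and
\begin{equation}\label{hausdorff}
\mathrm H(\cP_N,\cP)\le C^H\beta_N ,
\end{equation}
where $\mathrm H$ is the Hausdorff distance induced by the Wasserstein metric $\mathbb W_1$. Its proof applies the density bound to the worst-case distribution. This is restrictive, because worst-case distributions in moment problems are typically discrete.

We use several known ideas. Restoring feasibility by mixing with a Slater point underlies \cite{LPX19}. Perturbing both the safety level and the right-hand side appears in Luedtke and Ahmed \cite{LA08}. Calmness, and its genericity by monotonicity, go back to Clarke \cite{Clarke76}. Second-order accuracy through mean-preserving random rounding is the principle of the dual quantization of Pag\`es and Wilbertz \cite{PW12}. Still \cite{Still01} obtained second-order rates in semi-infinite programming from grids that contain suitable boundary points. In \eqref{model}, however, the boundary of the safe set moves with $x$, and one sample has to serve all its positions.

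Our point sets are projected onto $\Xi$ from outside, as in the polytope approximations of Dudley \cite{Dudley74} and Bronshteyn and Ivanov \cite{BI75}. Their analysis uses the classical device of pushing a surface onto a cubical skeleton \cite{FF60}. The rate $(\log N/N)^{2/(d+1)}$, which we obtain for $m=1$, is also that of random polytopes in smooth convex bodies \cite{DW96}.

\subsection{Contributions}
Define
\begin{equation}\label{dimension}
k:=\min\{m,d\},\qquad D:=k+\frac{d-k}{s}.
\end{equation}
For a convex support with nonempty interior, we prove that the optimal worst-case error on $N$ points has order $N^{-1/D}$. For independent and identically distributed (i.i.d.) points it has order $(\log N/N)^{1/D}$. The upper bounds are Theorems~\ref{main} and~\ref{design}, and the matching lower bounds are Theorem~\ref{lower}. The extreme cases of $s$ are as follows.
\begin{center}
\begin{tabular}{lll}
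\hline
 & chosen points & i.i.d.\ points\\
\hline
Bound \eqref{old} & $N^{-1/(2d)}$ & $(\log N/N)^{1/(2d)}$\\
Lipschitz data ($s=1$) & $N^{-1/d}$ & $(\log N/N)^{1/d}$\\
Smooth data ($s=2$) & $N^{-2/(d+k)}$ & $(\log N/N)^{2/(d+k)}$\\
\hline
\end{tabular}
\end{center}
For smooth data and an individual chance constraint, the sample size for accuracy $\varepsilon$ thus drops from order $\varepsilon^{-2d}$ to order $\varepsilon^{-(d+1)/2}$. Uniform Cartesian grids need order $\varepsilon^{-d}$ points even in this case. The $O(\beta_N)$ bound holds for every compact support and every sufficiently fine sample.

Our hypotheses differ from those of \cite{LM24} in two ways. First, the density and safety level assumptions are replaced by one calmness condition. It holds for almost every shift of the constraint data, and it always holds for strictly feasible convex models (Proposition~\ref{calm}). Second, \eqref{hausdorff} is replaced by a Slater condition. This is stronger than \eqref{hausdorff}, and some strengthening is necessary, since under \eqref{hausdorff} alone the square root cannot be removed (Proposition~\ref{sqrt}). Section~\ref{examples} verifies the Slater condition for the three families of ambiguity sets considered in \cite{LM24}.

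\section{Model Approximation and Known Technical Results}
Let $\mathcal D\supseteq\cP$ denote the Borel probability distributions on $\Xi$, and let $[\xi]$ be the point mass at $\xi$. Given a nonempty set $\Xi_N\subseteq\Xi$ of at most $N$ points, put $\cP_N:=\{\PP\in\cP\mid\PP(\Xi_N)=1\}$. For $\vartheta,b\in\R$ define
\begin{align*}
q(x;\vartheta,b)&:=\sup\big\{\E_\PP[F(x,\xi)]\;\big|\;\PP\in\cP,\ \PP(G(x,\xi)\le b)\ge1-\vartheta\big\},\\
v(\vartheta,b)&:=\inf_{x\in\cX}q(x;\vartheta,b).
\end{align*}
Define $q_N$ and $v_N$ in the same way with $\cP_N$ in place of $\cP$. All four functions are nondecreasing in $\vartheta$ and $b$. We have $v^*=v(\theta,0)$, and the sample approximation of \eqref{model} is
\begin{equation}\label{sampled}
\hat v_N:=v_N(\theta,0)=\inf_{x\in\cX}q_N(x;\theta,0).
\end{equation}
This is the approximation studied in \cite{LM24}, where $N$ is written $|\Omega|$.

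\subsection{Additional Definitions and Assumptions}
We record some elementary properties of $\cC_s(L)$. Its members are Lipschitz with constant $L(1+\Delta^{s-1})$ and have oscillation at most $L(\Delta+\Delta^s)$. The class is closed under attained pointwise minima, and $\cC_s(L)\subseteq\cC_{s'}(L\max\{1,\Delta\})$ for $1\le s'\le s$. Every $L$-Lipschitz function lies in $\cC_1(L)$. If $f$ has a gradient on the convex hull of $\Xi$ that is bounded by $L$ and is $(s-1)$-H\"older with constant $L$, then $f\in\cC_s(L)$.

\begin{definition}(Covering Radii)
For $\lambda=(\xi,a_0,\dots,a_m)\in\Lambda:=\Xi\times\cB^{m+1}$ let
\[
\Psi_\lambda(\eta):=\max_{0\le i\le m}\ip{a_i}{\eta-\xi}+\|\eta-\xi\|^s .
\]
The covering radius and the \emph{tilted covering radius} of $\Xi_N$ are
\[
\beta_N:=\max_{\xi\in\Xi}\min_{\eta\in\Xi_N}\|\eta-\xi\|,\qquad
\delta_N:=\max_{\lambda\in\Lambda}\min_{\eta\in\Xi_N}\Psi_\lambda(\eta).
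\]
\end{definition}
Clearly $\beta_N^s\le\delta_N\le\beta_N+\beta_N^s$. In particular, $\delta_N\le2\beta_N$ when $s=1$ or $\beta_N\le1$.

\begin{definition}(Calmness)
Model \eqref{model} is \emph{calm} with constants $\kappa,t_0>0$ if $v(\theta-t,-t)\ge v^*-\kappa t$ for all $t\in[0,t_0]$.
\end{definition}

\begin{definition}(Accurate Kernels)
A Markov kernel $K$ from $\Xi$ to $\Xi$ is \emph{$\epsilon$-accurate} if
\[
\int\big(\ip{a}{\eta-\xi}+\|\eta-\xi\|^s\big)K(\xi,d\eta)\le\epsilon\qquad\forall\xi\in\Xi,\ a\in\cB .
\]
We write $\PP K:=\int K(\xi,\cdot)\,\PP(d\xi)$.
\end{definition}

\subsubsection{Technical Assumption}
The condition on the ambiguity set is as follows. It does not require $\cP$ to be convex.

\begin{assumption}\label{slater}
There is $\alpha>0$ such that, for each $\PP\in\cP$, there are a family $\cF\subseteq\cC_s(1)$ and a distribution $\PP^\circ\in\mathcal D$ with
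\[
\PP\in\{\QQ\in\mathcal D\mid\E_\QQ[f]\le0\ \ \forall f\in\cF\}\subseteq\cP
\quad\text{and}\quad
\E_{\PP^\circ}[f]\le-\alpha\ \ \forall f\in\cF .
\]
\end{assumption}

\subsection{Known Results}
Besides the minimax theorem and Brouwer's fixed point theorem, we use the following standard facts.
\begin{enumerate}
\item[(K1)] A compact subset of $\Xi\times\R^n$ whose sections over the points of $\Xi$ are all nonempty contains the graph of a Borel map \cite[Chapter 14]{RW98}.
\item[(K2)] The proximal map of a proper closed convex function is $1$-Lipschitz. So is the projection onto a nonempty closed convex set \cite[Chapter 12]{RW98}.
\item[(K3)] For disjoint Borel sets $R_1,\dots,R_J$, the probability that $N$ independent points with law $\nu$ meet all of them is at most $\prod_j\big(1-(1-\nu(R_j))^N\big)$. This follows from the negative association of multinomial counts \cite{JP83}.
\item[(K4)] For $p\ge1$ and $\QQ,\PP'\in\mathcal D$, the Wasserstein distance satisfies $\mathbb W_p(\QQ,\PP')^p=\sup_g\{\E_\QQ[g^c]+\E_{\PP'}[g]\}$. Here $g$ ranges over the continuous functions on $\Xi$, and $g^c(\xi):=\min_{z\in\Xi}\{\|\xi-z\|^p-g(z)\}$ \cite[Theorem 5.10]{Villani09}.
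\end{enumerate}

\section{New Convergence Results}
We first show how to move a distribution onto the sample while keeping it in $\cP$ and controlling $G$ (Propositions~\ref{transfer} and~\ref{rounding}). This bounds the error in terms of $\delta_N$ (Theorem~\ref{main}). We then give two ways of generating samples with small $\delta_N$ (Theorem~\ref{design}). Put
\[
C^F:=\kappa^F\Big(1+\frac{\Delta+\Delta^s}{\alpha}\Big),\qquad C^G:=\max\Big\{\frac1\alpha,\kappa^G\Big\}.
\]

\subsection{Convergence of the Optimal Value}

\begin{proposition}\label{transfer}
Let Assumption~\ref{slater} hold, let $\PP\in\cP$, and let $K$ be $\epsilon$-accurate with $\epsilon\le\alpha$. Put $\tau:=\epsilon/\alpha$ and $\QQ:=(1-\tau)\PP K+\tau\PP^\circ K$. Then
\begin{enumerate}
\item[(a)] $\QQ\in\cP$;
\item[(b)] $|\QQ(A)-\PP K(A)|\le\tau$ for every Borel set $A$;
\item[(c)] $\E_\QQ[F(x,\xi)]\ge\E_\PP[F(x,\xi)]-C^F\epsilon$ for every $x\in\cX$.
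\end{enumerate}
\end{proposition}
\begin{proof}
For $f\in\cC_s(L)$, integrating \eqref{class} gives $\int f(\eta)K(\xi,d\eta)\le f(\xi)+L\epsilon$ for every $\xi$. Hence
\begin{equation}\label{mix}
\E_\QQ[f]\le(1-\tau)\E_\PP[f]+\tau\E_{\PP^\circ}[f]+L\epsilon .
\end{equation}
For $f\in\cF$ the right side is at most $-\tau\alpha+\epsilon=0$, which proves (a). Part (b) is immediate. For (c), apply \eqref{mix} to $-F(x,\cdot)$, whose oscillation is at most $\kappa^F(\Delta+\Delta^s)$. $~\Box$
\end{proof}

The objective and the ambiguity set only need to be controlled on average, whereas $G$ must be controlled at every point that receives mass. The next proposition does both.

\begin{proposition}\label{rounding}
For every $x\in\cX$ there is a $\delta_N$-accurate kernel $K$ such that each $K(\xi,\cdot)$ is supported on
\[
A(\xi):=\{\eta\in\Xi_N\mid G(x,\eta)\le G(x,\xi)+\kappa^G\delta_N\}.
\]
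\end{proposition}
\begin{proof}
Fix $\xi$, and let $a_1,\dots,a_m\in\cB$ be the vectors given by \eqref{class} for $G_1(x,\cdot),\dots,G_m(x,\cdot)$ at $\xi$. For each $a_0\in\cB$ there is $\eta\in\Xi_N$ with
\[
\ip{a_i}{\eta-\xi}+\|\eta-\xi\|^s\le\delta_N,\qquad i=0,\dots,m .
\]
The inequalities with $i\ge1$ show that $\eta\in A(\xi)$. Therefore
\[
\max_{a_0\in\cB}\ \min_{p}\ \sum_{\eta\in A(\xi)}p_\eta\big(\ip{a_0}{\eta-\xi}+\|\eta-\xi\|^s\big)\le\delta_N ,
\]
where $p$ ranges over the probability vectors on $A(\xi)$. The sum is affine in each of $a_0$ and $p$, so the maximum and minimum can be exchanged. We obtain a probability vector $p$ on $\Xi_N$ with
\begin{gather*}
\Big\|\sum_\eta p_\eta(\eta-\xi)\Big\|+\sum_\eta p_\eta\|\eta-\xi\|^s\le\delta_N,\\
p_\eta\big(G_i(x,\eta)-G_i(x,\xi)-\kappa^G\delta_N\big)\le0\qquad\forall\eta,i .
\end{gather*}
The pairs $(\xi,p)$ satisfying these inequalities form a compact set. By (K1), $p$ can be chosen as a Borel function of $\xi$, and this function is the required kernel. $~\Box$
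\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{basic} and~\ref{slater} hold.
\begin{enumerate}
\item[(a)] If $\delta_N\le\alpha$, then for all $x\in\cX$ and $\vartheta,b\in\R$,
\begin{equation}\label{sandwich}
q\big(x;\vartheta-\delta_N/\alpha,\,b-\kappa^G\delta_N\big)-C^F\delta_N\le q_N(x;\vartheta,b)\le q(x;\vartheta,b).
\end{equation}
\item[(b)] If \eqref{model} is calm and $C^G\delta_N\le\min\{1,t_0\}$, then
\[
0\le v^*-\hat v_N\le(C^F+\kappa C^G)\,\delta_N .
\]
In particular, $0\le v^*-\hat v_N\le2(C^F+\kappa C^G)\beta_N$ whenever $\beta_N$ is sufficiently small.
\end{enumerate}
\end{theorem}
\begin{proof}
The second inequality in \eqref{sandwich} holds because $\cP_N\subseteq\cP$. For the first, let $\PP\in\cP$ satisfy
\[
\PP\big(G(x,\xi)\le b-\kappa^G\delta_N\big)\ge1-\vartheta+\delta_N/\alpha .
\]
If there is no such $\PP$, there is nothing to prove. Take $K$ from Proposition~\ref{rounding} and $\QQ$ from Proposition~\ref{transfer}, so that $\QQ\in\cP_N$. The kernel sends every point with $G\le b-\kappa^G\delta_N$ to points with $G\le b$. Hence
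\[
\QQ(G(x,\xi)\le b)\ge\PP K(G(x,\xi)\le b)-\delta_N/\alpha\ge1-\vartheta .
\]
Thus $q_N(x;\vartheta,b)\ge\E_\QQ[F(x,\xi)]\ge\E_\PP[F(x,\xi)]-C^F\delta_N$. Taking the supremum over $\PP$ proves (a).

For (b), take $(\vartheta,b)=(\theta,0)$ and the infimum over $x$. With $t=C^G\delta_N$, monotonicity and calmness give
\[
v^*\ge\hat v_N\ge v(\theta-t,-t)-C^F\delta_N\ge v^*-\kappa t-C^F\delta_N .\qquad\Box
\]
\end{proof}

Feasibility of the sampled inner problems is part of the conclusion of (b). Some condition such as calmness is needed even for convergence. For example, take $\Xi=[0,1]$, $\cP=\mathcal D$, $F=\xi$ and $G=(\xi-\frac12)(1-\xi)$. Then $v^*=1$, while $\hat v_N\le(1+\theta)/2$ whenever $1\notin\Xi_N$. The next proposition shows that such behavior is exceptional. Write $\bar G:=\max_iG_i$.

\begin{proposition}\label{calm}
Let Assumptions~\ref{basic} and~\ref{slater} hold.
\begin{enumerate}
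\item[(a)] (Generic data) The model with $(\theta,G)$ replaced by $(\theta+u,G-u)$ is calm for almost every $u\in\R$ at which its value is finite.
\item[(b)] (Convex data) Let $\Xi$, $\cP$ and all $G_i(x,\cdot)$ be convex. Suppose there is $\gamma>0$ such that each $x$ admits $\xi_x\in\Xi$ and $\PP_x\in\cP$ with
\[
G(x,\xi_x)\le-\gamma,\qquad\PP_x(G(x,\xi)\le0)\ge1-\theta+\gamma .
\]
Then there are $\kappa,t_0>0$ with $q(x;\theta-t,-t)\ge q(x)-\kappa t$ for all $x$ and $t\in[0,t_0]$. In particular, \eqref{model} is calm.
\item[(c)] (Bounded density) Suppose that, for all small $t\ge0$, $v(\theta-t,0)\ge v^*-\kappa^\theta t$, and each supremum $q(x;\theta-t,0)$ is approached by feasible distributions with $\PP(-u<\bar G(x,\xi)\le0)\le C^\cP u$ for all $u>0$. Then \eqref{model} is calm with $\kappa=\kappa^\theta(1+C^\cP)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The value of the shifted model is $v(\theta+u,u)$, which is nondecreasing in $u$. It is therefore differentiable almost everywhere on the interval where it is finite. A finite derivative at $u$ implies calmness of the shifted model.

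(b) Put $\epsilon:=(\Delta+\Delta^s)t/\gamma$ and $\mu:=(t+\epsilon/\alpha)/\gamma$. Let $t$ be so small that $\epsilon\le\alpha$ and $\mu\le1$, so that also $t\le\gamma$. The map $\xi\mapsto\xi+(t/\gamma)(\xi_x-\xi)$ is an $\epsilon$-accurate kernel. By convexity, it sends $\{G(x,\cdot)\le0\}$ into $\{G(x,\cdot)\le-t\}$.

Let $\PP$ be feasible for $q(x)$. The mixture $(1-\mu)\PP+\mu\PP_x\in\cP$ gives the set $\{G(x,\cdot)\le0\}$ probability at least $1-\theta+t+\epsilon/\alpha$. Applying Proposition~\ref{transfer} to this mixture, we obtain $\QQ\in\cP$ with $\QQ(G(x,\xi)\le-t)\ge1-\theta+t$ and
\[
\E_\QQ[F(x,\xi)]\ge\E_\PP[F(x,\xi)]-\mu\kappa^F(\Delta+\Delta^s)-C^F\epsilon .
\]
The loss is a constant multiple of $t$ that does not depend on $x$ or $\PP$.

(c) A distribution with the stated property that is feasible for the parameters $(\theta-(1+C^\cP)t,0)$ is also feasible for $(\theta-t,-t)$. Hence, for small $t$,
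\[
v(\theta-t,-t)\ge v\big(\theta-(1+C^\cP)t,0\big)\ge v^*-\kappa^\theta(1+C^\cP)t .\qquad\Box
\]
\end{proof}

In case (b), \eqref{sandwich} gives $0\le q(x)-q_N(x;\theta,0)\le(C^F+\kappa C^G)\delta_N$ for all $x$, once $\delta_N$ is small. Every minimizer $\hat x$ of \eqref{sampled} then satisfies $q(\hat x)\le v^*+(C^F+\kappa C^G)\delta_N$.

The proof of \eqref{old} in \cite{LM24} works with the values
\[
v_\PP(\vartheta):=\inf\big\{\E_\PP[F(x,\xi)]\;\big|\;x\in\cX,\ \PP(G(x,\xi)\le0)\ge1-\vartheta\big\}.
\]
It uses the saddle point relations $v^*=v_{\PP^*}(\theta)$ for a worst-case $\PP^*$, and $\hat v_N\ge v_\QQ(\theta)$ for $\QQ\in\cP_N$. Theorem~\ref{main} needs neither. For a direct comparison, we show that the square root also disappears from that argument.

\begin{proposition}\label{maxmin}
Let Assumptions~\ref{basic} and~\ref{slater} hold with $s=1$. Let $\PP\in\cP$ satisfy $\PP(0<\bar G(x,\xi)\le t)\le C^\cP t$ for all $x$ and $t>0$, and $v_\PP(\theta+t)\ge v_\PP(\theta)-\kappa^\theta t$ for all small $t\ge0$. If $\beta_N$ is sufficiently small, then some $\QQ\in\cP_N$ satisfies
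\[
v_\QQ(\theta)\ge v_\PP(\theta)-2\big(C^F+\kappa^\theta/\alpha+\kappa^\theta\kappa^GC^\cP\big)\beta_N .
\]
\end{proposition}
\begin{proof}
Let $K$ send each $\xi$ to its nearest sample point, with ties broken in a fixed order. This kernel is $2\beta_N$-accurate, and it changes every $G_i(x,\cdot)$ by at most $2\kappa^G\beta_N$. Take $\QQ$ from Proposition~\ref{transfer}. If $x$ is feasible for $v_\QQ(\theta)$, then
\[
1-\theta-2\beta_N/\alpha\le\PP\big(G(x,\xi)\le2\kappa^G\beta_N\big)\le\PP(G(x,\xi)\le0)+2\kappa^GC^\cP\beta_N .
\]
So $x$ is feasible for $v_\PP(\theta+t)$ with $t=2(1/\alpha+\kappa^GC^\cP)\beta_N$. Consequently $\E_\QQ[F(x,\xi)]\ge v_\PP(\theta)-\kappa^\theta t-2C^F\beta_N$. $~\Box$
\end{proof}

For uniform samples, Theorem~\ref{main} doubles the exponent in \cite[Corollary 1]{LM24}.

\begin{corollary}\label{uniform}
Let Assumptions~\ref{basic} and~\ref{slater} hold and let \eqref{model} be calm. Let the points be i.i.d.\ with a law $\nu\in\mathcal D$ such that, for some $c>0$, $\nu(\xi+t\cB)\ge ct^d$ for all $\xi\in\Xi$ and $t\in(0,\Delta]$. Then $v^*-\hat v_N=O((\log N/N)^{1/d})$ with probability one. This applies to the uniform distribution on a convex $\Xi$ with nonempty interior.
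\end{corollary}
\begin{proof}
The set $\Xi$ has a $t$-net of at most $(1+2\Delta/t)^d$ points, so
\[
\operatorname{Prob}(\beta_N>2t)\le(1+2\Delta/t)^d\exp(-cNt^d).
\]
This is summable for $t^d=3\log N/(cN)$. Apply the Borel--Cantelli lemma and Theorem~\ref{main}. In the convex case, $\Xi\cap(\xi+t\cB)$ contains $\xi+(t/\Delta)(\Xi-\xi)$, so $c=\Delta^{-d}$ works. $~\Box$
\end{proof}

\subsection{Sample Generation}
In this subsection $\Xi$ is convex, $\Pi$ is the projection onto $\Xi$, and $\Xi^+$ is an axis-parallel cube of side $\Delta+6$ containing $\Xi+3\cB$. With $k$ and $D$ as in \eqref{dimension}, we consider two ways of generating points.
\begin{itemize}
\item \emph{Skeleton grid.} Given $t\in(0,1]$, put $r:=t^{1/s}$. Let $Z_t$ consist of the points of $\Xi^+$ that have some $d-k$ coordinates in $(r/\sqrt d)\Z$ and the other $k$ coordinates in $(t/\sqrt d)\Z$. Take $\Xi_N=\Pi(Z_t)$.
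\item \emph{Projected sample.} Draw $N$ independent uniform points of $\Xi^+$ and apply $\Pi$.
\end{itemize}
Thus $Z_t$ is a fine grid on the $k$-dimensional faces of a coarse grid. Both constructions depend only on $\Xi$, $s$ and $m$.

We first show that, for every $\lambda$, the function $\Psi_\lambda\circ\Pi$ is small near a whole $(d-k)$-dimensional surface. For a subspace $W$, write $\pi_W$ for the orthogonal projection and $W_r:=W\cap r\cB$. Put $C_1:=7+s\Delta^{s-1}$.

\begin{lemma}\label{surface}
Let $\lambda\in\Lambda$, $t\in(0,1]$ and $r=t^{1/s}$. There are a subspace $W$ of dimension $d-k$ and a continuous map $\zeta:W_r\to\R^d$ such that $\pi_W\zeta(u)-u$ is constant and, for all $u\in W_r$,
\[
\|z-\zeta(u)\|\le t\quad\Longrightarrow\quad z\in\Xi^+\ \text{ and }\ \Psi_\lambda(\Pi z)\le C_1t .
\]
\end{lemma}
\begin{proof}
Write $\lambda=(\xi,a_0,\dots,a_m)$. The vectors $a_i-a_0$ span a space of dimension at most $k$. Choose $W$ of dimension $d-k$ orthogonal to all of them. Define
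\[
h(y):=\frac{t}{m+1}\log\Big(\frac1{m+1}\sum_{i=0}^m\exp\frac{(m+1)\ip{a_i}{y}}{t}\Big).
\]
This function is smooth and convex, $h(0)=0$, and $h(y)\ge\max_i\ip{a_i}{y}-t$. Its gradient is a convex combination of the $a_i$. Hence $\|\nabla h\|\le1$ and $\pi_W\nabla h=\pi_Wa_0$.

Put $\sigma:=r^2/t=t^{2/s-1}\le1$. For $u\in W_r$ define
\begin{align*}
\eta(u)&:=\operatorname*{argmin}_{\eta\in\Xi}\Big\{h(\eta-\xi)+\frac2\sigma\|\eta-\xi-u\|^2\Big\},\\
\zeta(u)&:=\xi+u-\frac\sigma4\nabla h(\eta(u)-\xi).
\end{align*}
By (K2) both maps are continuous. The vector $\pi_W\zeta(u)-u=\pi_W(\xi-\sigma a_0/4)$ does not depend on $u$. Since $\|\zeta(u)-\xi\|\le5/4$, all points within distance $t$ of $\zeta(u)$ lie in $\Xi^+$. The optimality condition for $\eta(u)$ reads $\ip{\zeta(u)-\eta(u)}{\eta-\eta(u)}\le0$ for all $\eta\in\Xi$. This says that $\eta(u)=\Pi\zeta(u)$.

Let $y:=\eta(u)-\xi$. Comparison with the feasible point $\eta=\xi$ gives
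\begin{equation}\label{prox}
h(y)+\frac2\sigma\|y-u\|^2\le\frac2\sigma\|u\|^2\le2t .
\end{equation}
If $\|y\|\le r$ then $\|y\|^s\le t$, and otherwise $\|y\|^s\le r^{s-2}\|y\|^2=\|y\|^2/\sigma$. In both cases
\[
\|y\|^s\le t+\frac{\|y\|^2}{\sigma}\le t+\frac2\sigma\|y-u\|^2+\frac2\sigma\|u\|^2\le3t+\frac2\sigma\|y-u\|^2 .
\]
Together with \eqref{prox}, this yields $\Psi_\lambda(\eta(u))\le h(y)+t+\|y\|^s\le6t$. Finally, $\Pi$ is $1$-Lipschitz and $\Psi_\lambda$ is $(1+s\Delta^{s-1})$-Lipschitz on $\Xi$. $~\Box$
\end{proof}

Such a surface cannot avoid the $k$-dimensional faces of the coarse grid.

\begin{lemma}\label{skeleton}
Let $W$ be a subspace of dimension $j$, and let $\zeta:W_r\to\R^d$ be continuous with $\pi_W\zeta(u)-u$ constant. Put $\rho:=r/\sqrt d$. Then some $\zeta(u)$ has at least $j$ coordinates in $\rho\Z$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and suppose that the claim fails. The $j$th smallest of the distances from the coordinates of $\zeta(u)$ to $\rho\Z$ is then positive and continuous in $u$. By compactness it always exceeds some $\epsilon\in(0,\rho/2)$.

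Let $\phi:\R\to\R$ be the continuous function that equals $(i+\frac12)\rho$ on $[i\rho+\epsilon,(i+1)\rho-\epsilon]$ for each $i\in\Z$, and is affine between these intervals. Let $\Phi$ apply $\phi$ to each coordinate. Since $\phi$ moves each number by at most $\rho/2$, we have $\|\Phi(z)-z\|\le r/2$.

Every point $\Phi(\zeta(u))$ has at least $d-j+1$ coordinates in $\rho(\Z+\frac12)$. These points therefore lie in a countable union of affine subspaces of dimension $j-1$. The continuous map
\[
T(u):=u+\pi_W\big(\Phi(\zeta(u))-\zeta(u)\big)
\]
differs from $\pi_W\Phi(\zeta(u))$ by a constant. So its image has $j$-dimensional measure zero.

On the other hand, $\|T(u)-u\|\le r/2$. For $y\in W_{r/2}$, the map $u\mapsto y+u-T(u)$ sends $W_r$ into itself. By Brouwer's theorem it has a fixed point, at which $T(u)=y$. Thus the image of $T$ contains $W_{r/2}$, a contradiction. $~\Box$
\end{proof}

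\begin{theorem}\label{design}
Let $\Xi$ be convex and put $C_2:=\binom dk\big(\sqrt d\,(\Delta+7)\big)^d$.
\begin{enumerate}
\item[(a)] For $N\ge C_2$, the skeleton grid with $t=(C_2/N)^{1/D}$ has at most $N$ points, and
\[
\delta_N\le C_1t\le4d(\Delta+7)^2C_1\,N^{-1/D}.
\]
\item[(b)] There is $C_3$, depending only on $d,m,s,\Delta$, such that for all large $N$ the projected sample satisfies
\[
\operatorname{Prob}\big(\delta_N>C_3(\log N/N)^{1/D}\big)\le N^{-2}.
\]
\end{enumerate}
Consequently, if Assumptions~\ref{basic} and~\ref{slater} hold and \eqref{model} is calm, then $v^*-\hat v_N=O(N^{-1/D})$ for the skeleton grid, and $v^*-\hat v_N=O((\log N/N)^{1/D})$ with probability one for the projected sample.
\end{theorem}
\begin{proof}
(a) Since $r^{d-k}t^k=t^D$ and $r,t\le1$,
\[
|Z_t|\le\binom dk\Big(\frac{\sqrt d(\Delta+7)}{r}\Big)^{d-k}\Big(\frac{\sqrt d(\Delta+7)}{t}\Big)^k=C_2t^{-D}=N .
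\]
Fix $\lambda$ and take $\zeta$ from Lemma~\ref{surface}. By Lemma~\ref{skeleton}, some $\zeta(u)$ has $d-k$ coordinates in $(r/\sqrt d)\Z$. Rounding its other $k$ coordinates to $(t/\sqrt d)\Z$ gives a point $z$ with $\|z-\zeta(u)\|\le t$. By Lemma~\ref{surface}, $z\in Z_t$ and $\Psi_\lambda(\Pi z)\le C_1t$. Hence $\delta_N\le C_1t$. The second inequality follows from $\binom dk\le2^d$ and $D\ge d/2$.

(b) Fix $t\in(0,1]$ and $\lambda$, and take $W$ and $\zeta$ from Lemma~\ref{surface}. Consider the compact set
\[
\{\zeta(u)+w\mid u\in W_r,\ w\in W^\perp,\ \|w\|\le t\}\subseteq\Xi^+ .
\]
Its projection on $W$ is a translate of $W_r$, and its fibers are $k$-dimensional balls of radius $t$. By Fubini's theorem it occupies a fraction $ct^D$ of $\Xi^+$, where $c>0$ depends only on $d,k,\Delta$. Therefore
\[
\operatorname{Prob}\Big(\min_{\eta\in\Xi_N}\Psi_\lambda(\eta)>C_1t\Big)\le\exp(-cNt^D).
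\]
Choose a $t$-net in each of the $m+2$ factors of $\Lambda$. Their product has at most $((3+2\Delta)/t)^{d(m+2)}$ elements. Moving each component of $\lambda$ by at most $t$ changes $\Psi_\lambda$ by at most $C't$ on $\Xi$, where $C':=1+\Delta+s\Delta^{s-1}$. Hence
\[
\operatorname{Prob}\big(\delta_N>(C_1+C')t\big)\le\Big(\frac{3+2\Delta}{t}\Big)^{d(m+2)}\exp(-cNt^D).
\]
Take $t^D=(d(m+2)+3)\log N/(cN)$. For large $N$ we have $1/N\le t\le1$, and the right side is at most $N^{-2}$.

The last assertion follows from Theorem~\ref{main} and the Borel--Cantelli lemma. $~\Box$
\end{proof}

\section{Upper and Lower Bounds}

\subsection{Bounds on the Optimal Value}
The confidence bounds in \cite[Section 4]{LM24} concern expected values of the sampled model. Theorem~\ref{main} brackets $v^*$ itself by two sampled problems, and calmness is not needed for this.

\begin{corollary}
Let Assumptions~\ref{basic} and~\ref{slater} hold, and let $\delta_N\le\delta\le\alpha$. Then
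\[
\hat v_N\le v^*\le v_N\big(\theta+\delta/\alpha,\ \kappa^G\delta\big)+C^F\delta .
\]
With $t=C^G\delta$, this interval has length at most $v(\theta+t,t)-v(\theta-t,-t)+2C^F\delta$.
\end{corollary}
\begin{proof}
Apply \eqref{sandwich} at $(\theta,0)$ and at $(\theta+\delta/\alpha,\kappa^G\delta)$, take infima over $x$, and use monotonicity. $~\Box$
\end{proof}
Theorem~\ref{design}(a) supplies an explicit $\delta$. The length is $O(\delta)$ whenever $u\mapsto v(\theta+u,u)$ is differentiable at $0$, which is the generic case of Proposition~\ref{calm}(a).

\subsection{Lower Bounds on the Error}
We now show that the rates in Theorem~\ref{design} cannot be improved, even if the points are chosen with full knowledge of the instance.

\begin{theorem}\label{lower}
Let $\Xi$ be convex with nonempty interior, and let $s\in[1,2]$, $m\ge1$ and $\theta\in(0,1)$. There are a constant $c>0$ and a calm instance of \eqref{model}, with affine $G$ and satisfying Assumptions~\ref{basic} and~\ref{slater}, such that:
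\begin{enumerate}
\item[(a)] every set of at most $N$ points has $v^*-\hat v_N\ge cN^{-1/D}$;
\item[(b)] for i.i.d.\ points with any law $\nu\in\mathcal D$, with probability one, $v^*-\hat v_N\ge c(\log N/N)^{1/D}$ for all large $N$;
\item[(c)] if $\Xi_N\subseteq h\Z^d$ and $h$ is sufficiently small, then $v^*-\hat v_N\ge(1-\theta)h/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cX$ be a closed axis-parallel cube of side $\ell$ in the interior of $\Xi$, and let $\cP=\mathcal D$. With subscripts denoting coordinates, put $G_i(x,\xi):=\xi_i-x_i$ for $i\le k$, and repeat $G_1$ if $m>k$. Define
\[
F_0(x,\xi):=\sum_{i\le k}(\xi_i-x_i)-\sum_{i>k}|\xi_i-x_i|^s,\qquad M(x):=\max_{\xi\in\Xi}F_0(x,\xi)\ge0,
\]
and $F(x,\xi):=F_0(x,\xi)-\theta M(x)$.

On the safe set $\{G(x,\cdot)\le0\}$ we have $F_0\le0$, so $q(x)\le0$. Equality is attained by putting mass $1-\theta$ at $x$ and mass $\theta$ at a maximizer of $F_0(x,\cdot)$. Thus $v^*=0$. The function $F(x,\cdot)$ is Lipschitz, and for $s>1$ its gradient is $(s-1)$-H\"older, uniformly in $x$. So Assumption~\ref{basic} holds. Assumption~\ref{slater} holds with $\cF$ consisting of the constant $-1$. Calmness follows from Proposition~\ref{calm}(b) with $\xi_x=x-\gamma(1,\dots,1)$, $\PP_x=[x]$ and $\gamma$ small.

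If $F_0(x,\cdot)\le-t$ at all safe sample points for some $x$, then
\begin{equation}\label{gap}
\hat v_N\le q_N(x;\theta,0)\le-(1-\theta)t .
\end{equation}
With $r=t^{1/s}$, this is the case whenever $\Xi_N$ misses the box
\[
R_x:=x+(-t,0]^k\times(-r,r)^{d-k}.
\]
Let $x$ run through a lattice in $\cX$ that starts at a vertex, with spacing $t$ in the first $k$ coordinates and $2r$ in the others. This gives $J$ disjoint boxes, where
\[
J>(\ell/t)^k(\ell/(2r))^{d-k}\ge c_1t^{-D},\qquad c_1:=(\ell/2)^d .
\]

(a) For $t=(c_1/N)^{1/D}$ we have $J>N$. Some box is missed, and \eqref{gap} applies.

(b) For $t=(c_1\log N/(8N))^{1/D}$ we have $J>8N/\log N$. At least $J/2$ boxes have $\nu$-mass at most $2/J\le1/2$. Each of them is missed with probability at least $e^{-4N/J}\ge N^{-1/2}$. By (K3), the probability that no box is missed is at most
\[
(1-N^{-1/2})^{J/2}\le\exp\big(-4\sqrt N/\log N\big).
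\]
This is summable, so the Borel--Cantelli lemma and \eqref{gap} give the claim.

(c) For $h\le\ell$, choose $x\in\cX$ with $x_1\in h(\Z+\frac12)$. Then \eqref{gap} holds with $t=h/2$. $~\Box$
\end{proof}

For $s=2$ the instance is quadratic in $\xi$, so further smoothness does not improve the exponent. Part (c), applied to a cube $\Xi$, shows that no bound in terms of $\beta_N$ alone can be better than linear, even for smooth data.

The last result of this section explains why \eqref{hausdorff} had to be replaced.

\begin{proposition}\label{sqrt}
There are a calm instance of \eqref{model} and a sequence of grids with $\beta_N\to0$ such that Assumption~\ref{basic} holds with $s=1$, $\cP$ is convex, \eqref{hausdorff} holds with $C^H=6$, a worst-case distribution has a bounded density, and $v^*-\hat v_N\ge\frac23\sqrt{\beta_N}$.
\end{proposition}
\begin{proof}
Let $\cX$ be a singleton, $\Xi=[-2,1]$, $G=\xi$, $F=\min\{0,\xi+1\}$ and $\theta=\frac12$. For $j\ge1$ put $h_j:=4^{-j}$. The grids $\Xi\cap h_j\Z$ are nested and have covering radius $h_j/2$.

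Let $\UU$ be uniform on $[-1,1]$. Let $\UU_j$ be its image under the map that sends $(-\sqrt{h_j},0]$ to the point $h_j$ and rounds all other points up to $h_j\Z$. Then
\[
\mathbb W_1(\UU,\UU_j)\le h_j+\tfrac12\sqrt{h_j}\cdot\sqrt{h_j}=\tfrac32h_j,\qquad
\UU_j(\xi>0)=\tfrac12\big(1+\sqrt{h_j}\big).
\]
Let $\cP$ consist of all countable mixtures of $[-2],\UU,\UU_1,\UU_2,\dots$. Since $\UU_i$ charges $h_i$, the members of $\cP$ supported on the $j$th grid are the mixtures of $[-2],\UU_1,\dots,\UU_j$. Replacing $\UU$ and all $\UU_i$ with $i>j$ by $\UU_j$ moves a mixture by at most $3h_j$ in $\mathbb W_1$. This proves \eqref{hausdorff}.

A mixture with weight $\mu$ on $[-2]$ has objective value $-\mu$. So $v^*=0$, attained by $\UU$. For $t\le\frac13$, the mixture $(1-3t)\UU+3t[-2]$ gives $\{\xi>-t\}$ probability $(1-3t)(1+t)/2\le\frac12-t$. Hence the model is calm with $\kappa=3$. On the $j$th grid, feasibility forces $(1-\mu)(1+\sqrt{h_j})\le1$, and so $\mu\ge\frac23\sqrt{h_j}$. $~\Box$
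\end{proof}

\section{Examples}\label{examples}
We verify Assumption~\ref{slater} for the ambiguity sets of \cite[Section 5]{LM24}. It is enough to find the test functions in $\cC_s(L)$ for a common $L$, since they can then be divided by $L$. For the same reason, if the assumption holds for some $s$, it holds for every smaller $s\ge1$.

\subsection{Moment-Based Ambiguity Set}
Let $\cP=\{\PP\in\mathcal D\mid\E_\PP[\psi(\xi)]\in\mathcal K\}$, where $\mathcal K$ is a closed convex cone in a Euclidean space. As in \cite{LM24,LPX19}, suppose that $\mathcal K$ contains the closed ball of radius $\alpha_0>0$ around $\E_{\PP_0}[\psi(\xi)]$ for some $\PP_0\in\mathcal D$.

\begin{theorem}
If $\psi$ is Lipschitz, Assumption~\ref{slater} holds with $s=1$. If $\psi$ has a Lipschitz derivative on the convex hull of $\Xi$, it holds with $s=2$.
\end{theorem}
\begin{proof}
Use the functions $\ip{y}{\psi(\cdot)}$, where $y$ is a unit vector of the polar cone of $\mathcal K$. They lie in a common class $\cC_s(L)$. By the bipolar theorem, their expectations are all nonpositive exactly on $\cP$. Since $\E_{\PP_0}[\psi]+\alpha_0y\in\mathcal K$, we have $\E_{\PP_0}[\ip{y}{\psi}]\le-\alpha_0$. Take $\PP^\circ=\PP_0$. $~\Box$
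\end{proof}

\subsection{Mean and Variance Ambiguity Set}
For $\gamma_L,\gamma_R>0$ and $\Sigma\succ0$, let
\[
\cP=\{\PP\in\mathcal D\mid-\gamma_R\le\E_\PP[\xi]-\mu_0\le\gamma_L,\ \operatorname{Cov}_\PP(\xi)\preceq\Sigma\}.
\]
This set is not convex in general, so here $\cF$ depends on $\PP$.

\begin{theorem}
If $\Xi$ is convex and $\mu_0\in\Xi$, Assumption~\ref{slater} holds with $s=2$.
\end{theorem}
\begin{proof}
Let $\PP\in\cP$ have mean $\mu$, so that $\mu\in\Xi$. Use the functions
\[
(\xi-\mu_0)_i-\gamma_L,\qquad(\mu_0-\xi)_i-\gamma_R,\qquad\ip{y}{\xi-\mu}^2-y^T\Sigma y,
\]
for $i\le d$ and $\|y\|=1$. They lie in $\cC_2(\max\{1,2\Delta\})$ and have nonpositive expectations under $\PP$. Any $\QQ$ under which they have nonpositive expectations belongs to $\cP$, because $\operatorname{Cov}_\QQ(\xi)\preceq\E_\QQ[(\xi-\mu)(\xi-\mu)^T]$.

Let $\lambda_{\min}$ be the least eigenvalue of $\Sigma$. Put $\tau:=\min\{1,\sqrt{\lambda_{\min}/2}/\Delta\}$ and $\PP^\circ:=[\mu+\tau(\mu_0-\mu)]$. Under $\PP^\circ$, the affine functions have expectation at most $-\tau\min\{\gamma_L,\gamma_R\}$. The quadratic ones have expectation at most $\tau^2\Delta^2-\lambda_{\min}\le-\lambda_{\min}/2$. These margins do not depend on $\PP$. $~\Box$
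\end{proof}

\subsection{$l_p$-Wasserstein Ambiguity Set}
Let $\cP=\{\PP\in\mathcal D\mid\mathbb W_p(\PP,\PP')\le d_0\}$ with $1\le p<\infty$ and $d_0>0$. The nominal distribution $\PP'\in\mathcal D$ is arbitrary and need not be supported on the sample.

\begin{theorem}
Assumption~\ref{slater} holds with $s=\min\{p,2\}$.
\end{theorem}
\begin{proof}
Use the functions $g^c+\E_{\PP'}[g]-d_0^p$ with $g$ continuous. By (K4), their expectations are all nonpositive exactly on $\cP$, and they are at most $-d_0^p$ under $\PP^\circ=\PP'$. The functions $\|\cdot-z\|^p$, $z\in\Xi$, lie in a common class $\cC_s(L)$. Indeed, they are $1$-Lipschitz if $p=1$, and if $p>1$ their gradients are uniformly bounded and $(s-1)$-H\"older on bounded sets. Each $g^c$ is an attained minimum of such functions plus constants, so $g^c\in\cC_s(L)$. $~\Box$
\end{proof}

\end{document}
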